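# Chains of faces and the solvability of quasimonotone generalized vector quasi-equilibrium problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the compact convex sets on which pseudomonotonicity can be weakened to quasimonotonicity in the existence theorems of Lin, Ansari and Huang for generalized vector quasi-equilibrium problems of types I and II. Hemicontinuity is understood as in their proofs. For type I we correct the condition on the diagonal, because the theorem is false as printed. In any Hausdorff topological vector space, the quasimonotone theorems hold for all constraint maps allowed by these authors if and only if the set has no infinite strictly increasing sequence of faces. They hold without constraints if and only if the set has nonempty intrinsic core. In particular, on the Hilbert cube they hold without constraints and fail for a suitable constant constraint map.

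**Keywords** Generalized vector quasi-equilibrium problems · Quasimonotone maps · Hemicontinuity · Faces · Intrinsic core

**Mathematics Subject Classification (2020)** 49J40 · 90C33 · 52A07

## 1 Introduction and formulations

Early existence theorems for quasimonotone variational inequalities and equilibrium problems required the domain to have an inner point or a similar kind of interior point; see Hadjisavvas and Schaible (1996, 1998) and Daniilidis and Hadjisavvas (1996). Aussel and Hadjisavvas (2004) removed this requirement for operators. Their method was carried over to bifunctions by Bianchi and Pini (2005) and Castellani and Giuli (2013), and moving constraints were studied by Aussel and Cotrina (2013) and Aussel et al. (2017). This line of work uses a continuity or sign condition in which the base point of the inequality moves along a segment.

Lin, Ansari and Huang (2007), following Fu and Wan (2002), worked with a multivalued map $F(t,x,y)$ and a parameter map $T$. In their pseudomonotonicity and hemicontinuity conditions only the parameter $t$ moves, while the base point $x$ stays fixed. They assume no continuity in $y$.

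We ask whether quasimonotonicity suffices in their setting. For compact domains the answer is determined exactly by the faces of the domain (Theorem 3.3). The existence proof replaces continuity in $y$ by a Baire category argument. For the converse, we construct a problem without solutions on every domain that violates the condition. We know of no earlier characterization in this setting.

Throughout, $\mathcal X,\mathcal Y,\mathcal Z$ are real Hausdorff topological vector spaces, $X\subseteq\mathcal X$ is nonempty, **compact** and convex, and $D\subseteq\mathcal Y$. The maps $T:X\to2^D$ and $F:D\times X\times X\to2^{\mathcal Z}$ have nonempty values. Each $C(x)\ne\mathcal Z$ is a closed convex cone with nonempty interior, and the map $W(x)=\mathcal Z\setminus(-\operatorname{int}C(x))$ is upper semicontinuous.

A map $S:X\to2^X$ is *admissible* if it has nonempty convex values, its lower sections $S^{-1}(y)=\{x:y\in S(x)\}$ are open in $X$, and $\mathscr F=\{x:x\in S(x)\}$ is closed. For example, $S\equiv X_0$ is admissible for every nonempty closed convex $X_0\subseteq X$. The problems are the following.

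$$\text{(GVQEP)(I)}\quad\begin{cases}\text{Find }\bar x\in\mathscr F\text{ such that for each }y\in S(\bar x)\\ \text{some }t\in T(\bar x)\text{ satisfies }F(t,\bar x,y)\not\subseteq-\operatorname{int}C(\bar x).\end{cases}$$

$$\text{(GVQEP)(II)}\quad\begin{cases}\text{Find }\bar x\in\mathscr F\text{ such that }F(t,\bar x,y)\cap(-\operatorname{int}C(\bar x))=\emptyset\\ \text{for all }y\in S(\bar x)\text{ and }t\in T(\bar x).\end{cases}$$

## 2 Preliminaries

For $x,y\in X$ and $\alpha\in[0,1]$, write $x_\alpha=x+\alpha(y-x)$.

**Definition 2.1** The map $F$ is *u-hemicontinuous* (respectively, *ℓ-hemicontinuous*) with respect to $T$ if, for all $x,y\in X$, the map
$$\alpha\mapsto F(T(x_\alpha),x,y)=\bigcup_{t\in T(x_\alpha)}F(t,x,y)$$
is upper (respectively, lower) semicontinuous at $0$.

The printed definition in Lin et al. (2007) starts the segment at $y$. Their proofs start it at $x$, and we follow the proofs.

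**Theorem 2.1** (Browder 1968) *A map $G:X\to2^X$ with nonempty convex values and open lower sections has a fixed point.*

A *face* of $X$ is a convex subset that contains $x$ and $y$ whenever it contains some $x_\alpha$ with $0<\alpha<1$. Faces need not be closed. The smallest face containing $x$ is
$$\Phi(x)=\{y\in X:x+\varepsilon(x-y)\in X\text{ for some }\varepsilon>0\},$$
and the *intrinsic core* of $X$ is $\{x:\Phi(x)=X\}$; see Díaz Millán and Roshchina (2022). We use two consequences freely:

- If $y\in\Phi(x)$, then $\Phi(y)\subseteq\Phi(x)$.
- The face $\Phi(x_\alpha)$ is the same for all $0<\alpha<1$, and it contains $x$ and $y$.

Let $U\subseteq\mathcal X$ be nonempty, compact, convex and symmetric. It is standard that its span is a Banach space with closed unit ball $U$, continuously included in $\mathcal X$. Indeed, $U$ is closed and bounded, and a norm Cauchy sequence $(v_n)$ has a cluster point $v$ in some multiple of $U$. Since $\varepsilon U$ is closed, $v_n-v\in\varepsilon U$ for large $n$.

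Let $(E_x,\|\cdot\|_x)$ be the Banach space obtained from $U_x=(X-x)\cap(x-X)$. The definitions give $\Phi(x)=X\cap(x+E_x)$.

**Lemma 2.1** *If $\|u\|_x\le1/2$, then $E_{x+u}=E_x$ with equivalent norms, and $\Phi(x+u)=\Phi(x)$.*

*Proof* We have $x\pm2u\in X$. The identities
$$x+u\pm\tfrac12v=\tfrac12(x+2u)+\tfrac12(x\pm v),\qquad x\pm\tfrac23v=\tfrac23(x+u\pm v)+\tfrac13(x-2u)$$
give $\frac12U_x\subseteq U_{x+u}\subseteq\frac32U_x$. Both assertions follow. □

A point $q$ lies in the *core* of a convex subset $Y$ of a vector space $E$ if, for every $v\in E$, we have $q+\varepsilon v\in Y$ for all small $\varepsilon>0$. The next lemma is a familiar form of Baire's theorem.

**Lemma 2.2** *Let $Y_1\subseteq Y_2\subseteq\cdots$ be convex subsets of a Banach space $E$ whose union $Y$ has nonempty core. Then*
$$\operatorname{core}Y\subseteq\operatorname{int}\overline Y=\bigcup_n\operatorname{int}\overline{Y_n}.$$

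*Proof* Let $q\in\operatorname{core}Y$. Then $E=\bigcup_{k,n}k(Y_n-q)$, so $\overline{Y_n}$ has nonempty interior for large $n$. Thus $O=\bigcup_n\operatorname{int}\overline{Y_n}$ is a nonempty open convex set with $\overline O=\overline Y$. Hence $O=\operatorname{int}\overline Y$. Finally, $q$ is a proper convex combination of a point of $O$ and a point of $Y$, so $q\in O$. □

**Lemma 2.3** *If $X$ has an infinite strictly increasing sequence of faces, then there is a nonempty compact convex set $X_0\subseteq X$ such that $X_0\not\subseteq\Phi(x)$ for every $x\in X_0$.*

*Proof* Choose a point in each difference of consecutive faces, and take the successive arithmetic means of these points. This gives points $z_k$ with $\Phi(z_0)\subsetneq\Phi(z_1)\subsetneq\cdots$. After a translation, $z_0=0$. We work in the Banach space $E$ with unit ball $X-X$, in which $X$ is closed and bounded.

For $k\ge1$, let $V_k=\operatorname{span}\{z_0,\dots,z_{k-1}\}$. This space lies in $z_{k-1}+E_{z_{k-1}}$, so $V_k\cap X\subseteq\Phi(z_{k-1})$.

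For every $c>0$, the set $V_k-cz_k$ misses $X$. Indeed, if $w$ belonged to both, then $(w+cz_k)/(1+c)\in V_k\cap X$, which would give $z_k\in\Phi(z_{k-1})$. Since $V_k$ is finite dimensional, the two sets are at positive distance.

Start with $\varepsilon_1=1/2$. Given $\varepsilon_k$, separate $X$ strictly from $V_k-(\varepsilon_k/k)z_k$. As $0\in X$, we can normalize the separating functional $q_k\in E^*$ so that
$$q_k|_{V_k}=0,\qquad q_k(\varepsilon_kz_k)=1,\qquad q_k>-1/k\ \text{ on }X.$$
Then choose $0<\varepsilon_{k+1}\le\varepsilon_k/2$ with $\varepsilon_{k+1}\sup_Xq_k\le1/k$. Put
$$X_0=\Big\{\sum_{k\ge1}s_k\varepsilon_kz_k:\ s_k\ge0,\ \sum_ks_k\le1\Big\}.$$
This is a convex subset of $X$. It is compact because it is a continuous image of a closed subset of $[0,1]^{\mathbb N}$.

Let $x=\sum_ks_k\varepsilon_kz_k\in X_0$. Choose $k_1<k_2<\cdots$ with $s_{k_i}+1/k_i\le4^{-i}$, and let $y=\sum_{i\ge1}2^{-i}\varepsilon_{k_i}z_{k_i}\in X_0$. Then
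$$q_{k_i}(x)\le4^{-i},\qquad q_{k_i}(y)\ge2^{-i}-4^{-i}.$$
If $x+\eta(x-y)\in X$ for some $\eta>0$, applying $q_{k_i}$ gives $\eta(2^{-i}-4^{-i})\le(2+\eta)4^{-i}$. This fails for large $i$. Hence $y\notin\Phi(x)$. □

## 3 Existence and nonexistence results for solutions of (GVQEP)

**Definition 3.1** With respect to $T$, the map $F$ is

(i) *type-I $C_x$-quasimonotone* if, for all $x,y\in X$,
$$F(u,x,y)\not\subseteq-C(x)\text{ for some }u\in T(x)$$
implies $F(v,x,y)\not\subseteq-\operatorname{int}C(x)$ for some $v\in T(y)$;

(ii) *type-II $C_x$-quasimonotone* if, for all $x,y\in X$,
$$F(u,x,y)\cap(-C(x))=\emptyset\text{ for some }u\in T(x)$$
implies $F(v,x,y)\cap(-\operatorname{int}C(x))=\emptyset$ for all $v\in T(y)$.

Replacing $C(x)$ by its interior in the premises gives the stronger pseudomonotonicity conditions of Lin et al. (2007). For $F(t,x,y)=\{\langle t,y-x\rangle\}$ and $C(x)=[0,\infty)$, condition (ii) is the usual quasimonotonicity of $T$.

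**Definition 3.2** The triple $(T,F,C)$ is a *type-I system* if $T$ has compact values, $F$ is u-hemicontinuous and type-I $C_x$-quasimonotone with respect to $T$, and the following hold for all $t\in D$, $x,y,w\in X$ and $s\in[0,1]$:

- (I1) $F(t,x,x)\subseteq-C(x)$ and $F(t,x,x)\not\subseteq-\operatorname{int}C(x)$;
- (I2) $F(t,x,(1-s)w+sy)\subseteq(1-s)F(t,x,w)+sF(t,x,y)-C(x)$;
- (I3) $F(\cdot,\cdot,y)$ is upper semicontinuous with compact values.

It is a *type-II system* if $F$ is ℓ-hemicontinuous and type-II $C_x$-quasimonotone with respect to $T$, and:

- (II1) $0\in F(t,x,x)\subseteq C(x)$;
- (II2) $(1-s)F(t,x,w)+sF(t,x,y)\subseteq F(t,x,(1-s)w+sy)$;
- (II3) $F(\cdot,\cdot,y)$ is lower semicontinuous.

Apart from quasimonotonicity and (I1), these are the hypotheses of Theorems 3.1 and 3.2 of Lin et al. (2007). Their coercivity condition is void for compact $X$.

In place of (I1) they assume $F(t,x,x)\subseteq C(x)$, and their proof uses the false inclusion $-\operatorname{int}C+C-C\subseteq-\operatorname{int}C$. Condition (I1) repairs that step. The following example shows that a repair is needed.

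*Example 3.1* Let $X=[-1,1]$, $S\equiv X$, $C\equiv[0,\infty)$ and $D=\mathbb R^2$. Let $T(z)=\{(z,k(z))\}$, where $k(z)=1/z$ for $z<0$ and $k(z)=0$ otherwise. Define
$$a(k,x)=\min\{1,\,2|kx-1|-1\},\qquad F((z,k),x,y)=\{a(k,x)(y-x)+|z-x|\}.$$
Then $F$ is continuous, affine in $y$, and nonnegative for $y=x$. For fixed $x$, the function $z\mapsto a(k(z),x)$ equals $1$ near $0$, so it is continuous on $X$. Thus $F$ is hemicontinuous at both ends of each segment. Since $|a|\le1$, we always have $F(T(y),x,y)\subseteq[0,\infty)$, so $F$ is type-I pseudomonotone.

All the printed hypotheses of Theorem 3.1 of Lin et al. (2007) therefore hold. However, $F(T(x),x,y)$ is $\{y-x\}$ for $x\ge0$ and $\{x-y\}$ for $x<0$. Hence (GVQEP)(I) has no solution.

The next notion lets us treat both types together.

**Definition 3.3** A map $L:X\to2^X$ is a *descent map* if

- (D1) $L$ has convex values and open lower sections, and $x\notin L(x)$ for all $x$;
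- (D2) whenever $y\in L(x)$, we have $x_\alpha\in L(x)$ for $0<\alpha\le1$, and for each $w\in X$ we have $y+\varepsilon(w-y)\in L(x)$ for all small $\varepsilon>0$.

For such a map, define the convex set
$$L^0(x)=\{w\in X:(1-s)w+sy\in L(x)\text{ for all }y\in L(x),\ 0<s\le1\}.$$

**Lemma 3.1** *Given a type-I or type-II system, there are families $\mathcal L(z)$, $z\in X$, of descent maps, and a map $R:X\to2^X$ with convex values and open lower sections, such that:*

(a) *$x\in\mathscr F$ solves the problem of the corresponding type if and only if $L(x)\cap S(x)=\emptyset$ for all $L\in\mathcal L(x)$;*

(b) *$R(x)\subseteq L^0(x)$ for all $L\in\mathcal L(x)$;*

(c) *if $L\in\mathcal L(x)$ and $y\in L(x)$, then $x_\alpha\in R(x)$ for all small $\alpha>0$.*

*Proof* The map $W$ is upper semicontinuous with closed values, so its graph is closed. Therefore $\Omega=\{(x,\zeta):\zeta\in-\operatorname{int}C(x)\}$ is open in $X\times\mathcal Z$.

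For type I, let $\mathcal L(z)=\{L_z\}$, where
$$L_z(x)=\{y:F(T(z),x,y)\subseteq-\operatorname{int}C(x)\}.$$
By (I3) and the compactness of $T(z)$, the map $F(T(z),\cdot,y)$ is upper semicontinuous with compact values. Since $\Omega$ is open, $L_z$ has open lower sections.

Let $y\in L_z(x)$. By (I2) and compactness, $(1-s)w+sy\in L_z(x)$ for $s$ near $1$. The same holds for all $s\in(0,1]$ if $F(T(z),x,w)\subseteq-C(x)$. Together with (I1), this proves (D1) and (D2), and shows that every such $w$ lies in $L_z^0(x)$.

For type II, let $\mathcal L(z)=\{L_t:t\in T(z)\}$, where
$$L_t(x)=\{y:F(t,x,y)\cap(-\operatorname{int}C(x))\ne\emptyset\}.$$
The lower sections are open by (II3) and the openness of $\Omega$. Let $y\in L_t(x)$. By (II2), $(1-s)w+sy\in L_t(x)$ for $s$ near $1$, and for all $s\in(0,1]$ if $F(t,x,w)$ meets $-C(x)$. Together with (II1) and $C(x)\cap(-\operatorname{int}C(x))=\emptyset$, this proves (D1) and (D2), and shows that every such $w$ lies in $L_t^0(x)$.

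In both cases (a) is immediate. Put
$$P(x)=\{y:y\in L(x)\text{ for some }L\in\mathcal L(y)\},\qquad R(x)=\operatorname{co}P(x).$$
The map $P$ has open lower sections, and hence so has $R$. Quasimonotonicity gives $P(x)\subseteq L^0(x)$ for all $L\in\mathcal L(x)$, and (b) follows by convexity.

In the situation of (c), hemicontinuity gives, for each small $\alpha>0$, some $L'\in\mathcal L(x_\alpha)$ with $y\in L'(x)$. By (D2), $x_\alpha\in L'(x)$, so $x_\alpha\in P(x)$. □

For a descent map $L$, put $N=\{v\in E_x:x+v\in L(x)\}$. Then
$$w\in N\quad\Longrightarrow\quad w/2\in\operatorname{core}N. \tag{1}$$
Indeed, let $v\in U_x$. For small $\varepsilon>0$, (D2) gives $(1-\varepsilon)w+\varepsilon v\in N$, and then $w/2+\varepsilon v/(2-2\varepsilon)\in N$.

The following lemma takes the place of continuity in $y$.

**Lemma 3.2** *Let $L$ be a descent map and $x\in X$. If the closure in $E_x$ of $\{v\in E_x:x+v\in L^0(x)\}$ is a neighborhood of $0$, then $L(x)\cap\Phi(x)=\emptyset$.*

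*Proof* Otherwise $N\ne\emptyset$, and $N$ has nonempty core by (1). By the definition of $L^0(x)$, the set in the hypothesis lies in $\overline N$. Thus $0\in\operatorname{int}\overline N$. The sets
$$N_n=\{v\in N:x+v\in L(x+u)\text{ whenever }\|u\|_x\le1/n\}$$
are convex and increasing. Their union is $N$, because $L$ has open lower sections.

By Lemma 2.2, $0\in\overline{N_n}$ for some $n$. Choose $v\in N_n$ with $\|v\|_x\le1/n$. Taking $u=v$ gives $x+v\in L(x+v)$, contrary to (D1). □

We can now prove the existence result.

**Theorem 3.1** *Let $X$ be compact and convex, and let $S$ be admissible. Assume one of the following:*

(i) *there is no sequence $(z_n)$ in $\mathscr F$ with $\Phi(z_1)\subsetneq\Phi(z_2)\subsetneq\cdots$;*

(ii) *$S\equiv X_0$, and $X_0\subseteq\Phi(c)$ for some $c\in X_0$.*

*Then (GVQEP)(I) has a solution for every type-I system, and (GVQEP)(II) has a solution for every type-II system.*

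*Proof* Suppose that there is no solution. Take $\mathcal L$ and $R$ from Lemma 3.1, and put
$$B=\{x\in\mathscr F:x\in R(x)\}.$$

First, $B\ne\emptyset$. Indeed, let $G(x)=S(x)\cap R(x)$ for $x\in\mathscr F$, and $G(x)=S(x)$ otherwise. The values of $G$ are convex, and they are nonempty by Lemma 3.1(a) and (c). Its lower sections
$$G^{-1}(y)=S^{-1}(y)\cap\big[R^{-1}(y)\cup(X\setminus\mathscr F)\big]$$
are open. Theorem 2.1 gives a fixed point of $G$, and this point lies in $B$.

Next,
$$x\in B,\quad L\in\mathcal L(x),\quad y\in L(x)\cap S(x)\quad\Longrightarrow\quad x_\beta\in B\text{ for all small }\beta>0. \tag{2}$$
Indeed, fix $\alpha>0$ with $x_\alpha\in R(x)$. For small $\beta<\alpha$, the openness of the lower sections gives $x,y\in S(x_\beta)$ and $x,x_\alpha\in R(x_\beta)$. Both sets are convex, so both contain $x_\beta$.

Call $x\in B$ *maximal* if no $x'\in B$ satisfies $\Phi(x)\subsetneq\Phi(x')$. Under (i), a maximal point exists. Under (ii), take $x,L,y$ as in (2). By (D2) we may move $y$ slightly toward $c$. The resulting point $x_\beta\in B$ has $c\in\Phi(x_\beta)$. Hence $B\subseteq X_0\subseteq\Phi(x_\beta)$, and $x_\beta$ is maximal.

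Since $\Phi(x_\beta)$ contains $\Phi(x)$ and $y$, (2) also shows that
$$L(x)\cap S(x)\subseteq\Phi(x)\quad\text{for every maximal }x\text{ and every }L\in\mathcal L(x). \tag{3}$$

Fix a maximal $x$. Choose $L\in\mathcal L(x)$ and $y\in L(x)\cap S(x)$. By (3), $w=y-x\in E_x$. The sets
$$Y_n=\{v\in E_x:x+v\in R(x+u)\text{ whenever }\|u\|_x\le1/n\}$$
are convex and increase to $Y=\{v\in E_x:x+v\in R(x)\}$. We have $0\in Y$. By Lemma 3.1(c), all small positive multiples of any given element of $N$ lie in $Y$. Fix $\alpha>0$ with $2\alpha w\in Y$.

We claim that $\alpha w\in\operatorname{core}Y$. Given $v\in E_x$, use (1) to choose $\varepsilon>0$ with $w/2+\varepsilon v\in N$. For all small $\delta>0$, both $\delta(w/2+\varepsilon v)$ and $(2\alpha-\delta/2)w$ lie in $Y$. So does their midpoint $\alpha w+\delta\varepsilon v/2$, which proves the claim.

By Lemma 2.2, there is $n\ge2$ with $\alpha w\in\operatorname{int}\overline{Y_n}$ and $0\in Y_n$. Hence $\beta w\in\operatorname{int}\overline{Y_n}$ for $0<\beta\le\alpha$. By (2), we can choose such a $\beta$ with $\|\beta w\|_x\le1/n$ and $x'=x+\beta w\in B$. By Lemma 2.1, $x'$ is maximal and $E_{x'}=E_x$ with equivalent norms.

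For every $L'\in\mathcal L(x')$, Lemma 3.1(b) gives
$$x'+(Y_n-\beta w)\subseteq R(x')\subseteq(L')^0(x').$$
The closure of $Y_n-\beta w$ is a neighborhood of $0$, so $L'(x')\cap\Phi(x')=\emptyset$ by Lemma 3.2. By (3), $L'(x')\cap S(x')=\emptyset$. Thus $x'$ is a solution, a contradiction. □

*Remark 3.1* The set $B$ adapts an idea of Aussel and Hadjisavvas (2004), and their argument explains why operators need no condition on the faces. Suppose that $\alpha\mapsto F(T(x_\alpha),x_\alpha,y)$ also has the semicontinuity required in Definition 2.1. This is automatic for $F=\{\langle t,y-x\rangle\}$. In (2), for small $\beta$, we then have $y\in L'(x_\beta)$ for some $L'\in\mathcal L(x_\beta)$. Also $x\in R(x_\beta)\subseteq(L')^0(x_\beta)$. This already gives the contradiction $x_\beta\in L'(x_\beta)$.

Next we construct problems without solutions.

**Theorem 3.2** *Let $X$ be compact and convex, and let $X_0\subseteq X$ be nonempty, closed and convex, with $X_0\not\subseteq\Phi(x)$ for every $x\in X_0$. There is a function $f:X^3\to\mathbb R$ such that, for all $t,x,y\in X$:*

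(i) *$f(t,\cdot,y)$ is upper semicontinuous, $f(t,x,\cdot)$ is convex and lower semicontinuous, and $f(t,x,x)=0$;*

(ii) *$f(x,x,y)\le0$;*

(iii) *$\limsup_{\alpha\downarrow0}f(x_\alpha,x,y)\le f(x,x,y)$;*

(iv) *if $x\in X_0$, then $f(x,x,c)=-1$ for some $c\in X_0$.*

*Consequently, for $S\equiv X_0$ there is a system of each type whose corresponding problem has no solution.*

*Proof* For $b,z\in X$, put
$$\lambda_b(z)=\max\{\lambda\in[0,1]:z\in\lambda b+(1-\lambda)X\}.$$
Since $X$ is compact and convex, the maximum is attained, and $\lambda_b$ is concave and upper semicontinuous. Moreover, $\lambda_b(b)=1$, and $\lambda_b(z)>0$ exactly when $b\in\Phi(z)$.

For $t\in X_0$, choose $c(t)\in X_0\setminus\Phi(t)$ and let $\varphi_t=\lambda_{c(t)}$. For $t\notin X_0$, let $\varphi_t=0$. In both cases $\varphi_t$ vanishes on $\Phi(t)$.

Next choose points $b(t)$, depending only on the face $\Phi(t)$, with $\Phi(b(t))=\Phi(t)$. Put $\mu(t)=\lambda_{b(t)}(t)>0$. For fixed $t$, write $b=b(t)$ and $\mu=\mu(t)$, and define
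$$A_t=\{x\in X:t=(1-s)x+sm\text{ for some }m\in X\text{ and }s\text{ with }\lambda_b(m)\ge2\mu,\ \mu^2\le s\le\tfrac12\}.$$
This set is compact, and possibly empty. If $x\in A_t$, concavity gives $\mu\ge(1-s)\lambda_b(x)+2s\mu$. Hence
$$\lambda_b(x)\le\mu\,\frac{1-2s}{1-s}<\mu(1-s)\le\mu-\mu^3.$$
By Urysohn's lemma there is a continuous function $\chi_t:X\to[0,1/\mu]$ with
$$\chi_t=1/\mu\ \text{ on }A_t,\qquad \chi_t=0\ \text{ on }\{x:\lambda_b(x)\ge\mu-\mu^3\}. \tag{4}$$
In particular, $\chi_t(t)=0$. Define
$$f(t,x,y)=\varphi_t(x)-\varphi_t(y)+\chi_t(x)\Big[\lambda_{b(t)}\Big(\frac{t+x}2\Big)-\lambda_{b(t)}\Big(\frac{t+y}2\Big)\Big].$$

Property (i) follows because $\chi_t$ is continuous and nonnegative, while the functions $\lambda_b$ are bounded, concave and upper semicontinuous. Since $f(x,x,y)=-\varphi_x(y)$, properties (ii) and (iv) hold.

To prove (iii), fix $x$ and $y$. For $t=x_\alpha$ with $0<\alpha<1$, the point $b=b(t)$ does not depend on $\alpha$, and $\varphi_t(x)=\varphi_t(y)=0$.

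Suppose first that $y\in\Phi(x)$. Then $f(x,x,y)=0$ and $b=b(x)$. Concavity and upper semicontinuity give $\mu(x_\alpha)\to\mu(x)>0$. For small $\alpha$ we therefore have $\lambda_b(x)>\mu(x_\alpha)-\mu(x_\alpha)^3$. By (4), $f(x_\alpha,x,y)=0$.

Now suppose that $y\notin\Phi(x)$. Since $y\in\Phi(b)$, the number $\kappa=\lambda_y(b)$ is positive. We claim that
$$\mu(x_\alpha)\le\alpha/\kappa. \tag{5}$$
Indeed, with $\lambda=\kappa\mu(x_\alpha)$ we can write $x_\alpha=\lambda y+(1-\lambda)w$ for some $w\in X$. If $\lambda>\alpha$, then $(1-\alpha)x=(\lambda-\alpha)y+(1-\lambda)w$ gives $y\in\Phi(x)$, a contradiction.

Let $m=(x+y)/2$. Then $\lambda_b(m)>0$ and $x_\alpha=(1-2\alpha)x+2\alpha m$. By (5), $x\in A_{x_\alpha}$ for small $\alpha$, and so $\chi_{x_\alpha}(x)\ge\kappa/\alpha$. Also,
$$\frac{x_\alpha+x}2=x_{\alpha/2},\qquad \frac{x_\alpha+y}2=(1-\alpha)m+\alpha y.$$
By (5) and concavity, the bracket in the definition of $f$ is at most $\alpha/(2\kappa)-(1-\alpha)\lambda_b(m)$. Hence $f(x_\alpha,x,y)\to-\infty$, which proves (iii).

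For the last assertion, let $\mathcal Z=\mathbb R$ and $C\equiv[0,\infty)$. Let $D=\{e_z:z\in X\}$ be the standard orthonormal basis of $\ell^2(X)$, and put $T(z)=\{e_z\}$. Since $D$ is discrete, semicontinuity in $(t,x)$ reduces to semicontinuity in $x$. Define
$$F_{\rm I}(e_z,x,y)=[-1,\max\{-1,f(z,x,y)\}],\qquad F_{\rm II}(e_z,x,y)=[f(z,x,y),\infty).$$
Property (i) gives (I1)–(I3) and (II1)–(II3), respectively, and (iii) gives the required hemicontinuity. By (ii), the premises in Definition 3.1 never hold, so the maps are quasimonotone of their respective types. By (iv), neither problem has a solution. □

Finally, we combine these results.

**Theorem 3.3** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $J$ be either I or II.*

(a) *Let $X_0\subseteq X$ be nonempty, closed and convex. Then (GVQEP)($J$) with $S\equiv X_0$ is solvable for every type-$J$ system if and only if $X_0\subseteq\Phi(c)$ for some $c\in X_0$. For $X_0=X$, this means that $X$ has nonempty intrinsic core.*

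(b) *The following are equivalent:*

1. *(GVQEP)($J$) is solvable for every type-$J$ system and every admissible $S$.*
2. *It is solvable for every type-$J$ system and every constant admissible $S$.*
3. *$X$ has no infinite strictly increasing sequence of faces.*

*Proof* Part (a) follows from Theorems 3.1(ii) and 3.2. In (b), 1 clearly implies 2. Lemma 2.3 and Theorem 3.2 show that 2 implies 3. Theorem 3.1(i) shows that 3 implies 1. □

**Corollary 3.1** *For either type of system, the following hold.*

(a) *A solution exists for every admissible $S$ if $X$ is finite dimensional, or is the unit ball of a strictly convex reflexive Banach space with its weak topology.*

(b) *On the Hilbert cube $[0,1]^{\mathbb N}$, a solution always exists for $S\equiv X$, but need not exist for a constant admissible $S$.*

(c) *A solution need not exist, even for $S\equiv X$, on the probability measures on $[0,1]$ with the weak-star topology, or on the nonnegative part of the unit ball of $\ell^2$ with the weak topology.*

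*Proof* In finite dimensions, the dimension increases along a strict chain of faces. In a strictly convex ball, every nonempty proper face is a point. This proves (a).

The center of the cube lies in its intrinsic core, and the faces $\{x:x_k=0\text{ for }k>n\}$ increase strictly. This proves (b).

For a probability measure $x$, the Dirac measure at a point of zero $x$-mass lies outside $\Phi(x)$. For $x$ in the nonnegative part of the ball, choose distinct $k_i$ with $x_{k_i}\le4^{-i}$. Then $\sum_{i\ge1}2^{-i}e_{k_i}\notin\Phi(x)$. Both sets in (c) therefore have empty intrinsic core. □

Theorem 3.2 uses interval-valued maps. On a suitable domain, failure also occurs with a single-valued map that is affine in $y$ and both u- and ℓ-hemicontinuous.

*Example 3.2* Let $X=\{x\in[0,1]^{\mathbb R}:\sum_r x_r\le1\}$ with the product topology, and use the inner product and norm of $\ell^2(\mathbb R)$. The set $X$ has the cardinality of the continuum, and its points have countable support. Transfinite recursion therefore gives an injection $\gamma:X\to\mathbb R$ with $x_{\gamma(x)}=0$ for all $x$.

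For $p$ in the countable set $I(t)=\{p\in X:t_{\gamma(p)}>0\}$, which does not contain $t$, put
$$\theta_p(t,x)=\Big(1-\frac{x_{\gamma(p)}}{t_{\gamma(p)}}\Big)_+\min\Big\{1,\frac{|\langle t-x,t-p\rangle|}{\|t-p\|^2}\Big\}.$$
Define
$$f(t,x,y)=(x-y)_{\gamma(t)}+\sum_{p\in I(t)}\theta_p(t,x)(x-y)_{\gamma(p)}.$$
Each summand is continuous in $x$ and bounded in absolute value by $t_{\gamma(p)}+y_{\gamma(p)}$. Thus $f$ is continuous in $x$. It is affine in $y$, vanishes for $y=x$, and satisfies $f(x,x,y)=-y_{\gamma(x)}\le0$.

Let $t=x+\alpha(y-x)$ with $0<\alpha<1$. The first term of $f$ vanishes, and $I(t)=I(x)\cup I(y)$. The index $p=x$ occurs exactly when $y_{\gamma(x)}>0$, and then $\theta_x(t,x)=1$. Every other $\theta_p(t,x)$ tends to $0$ as $\alpha\downarrow0$. Dominated convergence gives $f(t,x,y)\to f(x,x,y)$.

With $D$, $T$ and $C$ as in the proof of Theorem 3.2, the map $F=\{f\}$ gives a system of both types. There is no solution for $S\equiv X$, because $f(x,x,y)=-1$ when $y$ is the unit vector with index $\gamma(x)$.

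## 4 Conclusions

We determined the compact convex domains on which the first two existence theorems of Lin et al. (2007) extend to quasimonotone maps, after correcting the diagonal condition in the first. Without constraints, the exact condition is a nonempty intrinsic core. With arbitrary admissible constraints, it is the absence of an infinite strictly increasing sequence of faces, and constant constraint maps already detect every failure. Neither direction uses local convexity or metrizability. We have not treated noncompact domains or the third problem of that paper.
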